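\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hl}{h_{\mathrm{lin}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

\title{An entropy law for the maximum sampling interval of linear systems under aperiodic sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the largest maximum sampling interval (MSI) that any causal controller with a zero-order hold can achieve for a stabilizable continuous-time linear system under aperiodic sampling.
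For every single-input system, we determine this value up to universal constant factors by an explicit formula in the poles.
If these are real and none carries more than half of the entropy $H$, the sum of the unstable poles, then the optimal MSI is of order $1/H$, and a static gain attains this order.
For $m$ inputs, we prove an upper bound of order $m^2/H_m$, where $H_m$ is the entropy without the $m$ most unstable poles.
A family of plants shows that the factor $m^2$ is necessary, whereas standard time-delay conditions certify at most order $m/H$ for these plants.
Finally, for single-input systems known only through sufficiently rich noisy data, we characterize up to universal constants the MSI that causal controllers with exact online state measurements can guarantee.
\end{abstract}

\section{Introduction}
Consider a plant $\dot x(t)=Ax(t)+Bu(t)$ whose input is held constant between sampling instants $t_k$.
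The instants are not known in advance and are only required to satisfy $t_{k+1}-t_k\le h$.
The largest $h$ for which a controller guarantees exponential stability is its maximum sampling interval (MSI).
Many methods produce controllers together with a lower bound on their MSI, for instance through Lyapunov--Krasovskii functionals \cite{fridman,liu}, input/output arguments \cite{mirkin}, or impulsive models \cite{briat}; see the survey \cite{hetel}.
Berberich, Wildhagen, Hertneck and Allg\"ower \cite{berberich} obtained such bounds directly from noisy data, and related data-based designs followed in \cite{wildhagen,roemer}.
The common aim is to make the MSI as large as possible, but these works do not say how large it can be.
Even the necessary and sufficient conditions of \cite{briat} concern quadratic stabilization by a class of linear controllers.
Periodic sampling gives little guidance, since a stabilizable plant can be stabilized at any known non-pathological period, however long \cite{kalman}.

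In this paper, we bound the supremum $h^*$ of the MSI over \emph{all} causal controllers, which may be nonlinear and may use all past samples and time stamps.
Among the poles in the closed right half-plane, let $H$ be the sum of the real parts (the entropy), $a$ the largest real part, and $\omega$ the largest imaginary part.
Our main result is that, for every stabilizable single-input plant,
\begin{equation}\label{eq:law}
h^*\asymp\min\Big\{\frac1a\ln\frac{H}{H-a},\ \frac1\omega\Big\},
\end{equation}
with constants that depend neither on the plant nor on its order.
If $a\le H/2$, the first term lies between $1/H$ and $1.39/H$, and no causal controller improves on the best static gain by more than a factor of nine.
Thus the unstable poles \emph{add up} in the required sampling rate, although every sample is exact and is acted upon immediately.
For $m$ inputs, we prove an upper bound of order $m^2/H_m$, where $H_m$ omits the $m$ largest real parts from $H$, and we show that the order $m^2$ is attained.
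We then transfer \eqref{eq:law} to the data-driven setting of \cite{berberich}.

Fundamental limits are well established for other imperfections of a feedback loop.
The entropy governs the minimal data rate \cite{nair,tatikonda}, the minimal signal-to-noise ratio \cite{braslavsky}, and the critical probability of independent packet losses \cite{elia}.
These results rest on quantization, on noise, or on arbitrarily long runs of losses, none of which is present here.
We do borrow from this literature the use of Blaschke products to measure the cost of unstable poles.
Limits on the delay margin of time-invariant linear controllers are given in \cite{middleton,qi}, limits on clock offsets in \cite{okano}, and a stabilizability criterion for periodic sampling with control-dependent noise in \cite{cheng}.
We are not aware of an earlier upper bound on the MSI in terms of the entropy that holds for all controllers.

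\subsection*{Notation}
We write $|\cdot|$ for the Euclidean or $\ell_2$ norm, $\|\cdot\|$ for the induced norm, and $\prec,\preceq$ for the order on Hermitian matrices.
The Hardy space $\cH^2$ consists of the vector-valued power series $g(z)=\sum_{k\ge0}g_kz^k$ with $\|g\|^2=\sum_k|g_k|^2<\infty$.
Its elements satisfy $|g(z)|^2\le\|g\|^2/(1-|z|^2)$ for $|z|<1$.
Empty sums and maxima are zero, and $1/0=\infty$.

\section{Preliminaries}
We consider the system
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+Bu(t),\quad x(0)=x_0,\qquad u(t)=u_k\ \text{ for }t\in[t_k,t_{k+1}),
\end{equation}
with $x(t)\in\R^n$ and $u(t)\in\R^m$.
A sampling sequence is \emph{$h$-admissible} if $t_0=0$, $0<t_{k+1}-t_k\le h$, and $t_k\to\infty$.
A \emph{causal controller} is an arbitrary family of maps
\[
u_k=\kappa_k\big(t_0,\dots,t_k,x(t_0),\dots,x(t_k)\big).
\]
It \emph{achieves} $h$ if there are $C,\alpha>0$ such that $|x(t)|+|u(t)|\le Ce^{-\alpha t}|x_0|$ for all $x_0$, all $t\ge0$, and all $h$-admissible sequences.
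Let $h^*=h^*(A,B)$ be the supremum of the values achieved by causal controllers, with $h^*=0$ if there are none.
Let $\hl\le h^*$ be the corresponding supremum for static gains $u_k=Kx(t_k)$.

Let $\lambda_1,\dots,\lambda_\nu$ be the eigenvalues of $A$ in the closed right half-plane, counted with multiplicity, with real parts $a_1\ge\dots\ge a_\nu\ge0$.
We define
\[
a=\max_ia_i,\qquad H=\sum_ia_i,\qquad H_m=\sum_{i>m}a_i,\qquad \omega=\max_i|\operatorname{Im}\lambda_i|,
\]
as well as
\begin{equation}\label{eq:hhat}
h_H=\frac1a\ln\frac{H}{H-a},\qquad \hat h=\hat h(A)=\min\{h_H,1/\omega\},
\end{equation}
where $h_H=\infty$ if $H_1=H-a=0$.

The argument has four parts.
We 1) bound $h^*$ from above (Section~\ref{sec:upper}) and 2) design controllers that match this bound for $m=1$ (Section~\ref{sec:design}).
We then 3) show that the dependence on $m$ is sharp (Section~\ref{sec:multi}) and 4) treat systems that are known only through data (Section~\ref{sec:data}).

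\section{Upper bounds on the MSI for arbitrary controllers}\label{sec:upper}
This section shows that no controller can sample much more slowly than the poles allow.
The idea is to draw the sampling intervals at random.
Whenever the length of an interval is revealed, the expected sequence of future input jumps is revised.
The first two coefficients of the revision are actual input jumps, and the revision must have no net effect on the unstable modes.
If the entropy is large, this forces the revisions to carry more energy than the jumps themselves, which contradicts the orthogonality of martingale differences.

\begin{theorem}\label{thm:upper}
If $(A,B)$ is stabilizable, then
\[
h^*\le\min\Big\{\frac{205\,m^2}{H_m},\ \frac{2\pi}{\omega}\Big\}.
\]
If in addition $m=1$, then $h^*\le\min\{\frac92h_H,\ \pi/\omega\}$.
\end{theorem}

For general $m$ we need the following lemma, which is proved in Appendix~A.

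\begin{lemma}\label{lem:pencil}
Let $1\le r\le m$ and $J=4m$.
Suppose that the vectors $c_{v,j}\in\R^r$, with $v$ in a countable set and $0\le j<J$, satisfy $\sum_{v,j}c_{v,j}c_{v,j}^\top=I$.
Then, for some $z_0$ with $|z_0|=1$,
\[
\det\sum_v\sum_{j=0}^{J-2}(c_{v,j}-z_0c_{v,j+1})(c_{v,j}-z_0c_{v,j+1})^*\ge2^{-13r}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a causal controller that achieves $h$.

\emph{Step 1: oscillatory poles.}
Let $\eta^*A=\lambda\eta^*$ with $\eta\ne0$, $\operatorname{Re}\lambda\ge0$ and $\operatorname{Im}\lambda=\omega>0$.
Over a sampling interval of length $T$,
\[
\eta^*x(t_k+T)-\eta^*x(t_k)=\lambda^{-1}(e^{\lambda T}-1)\,\eta^*\big(Ax(t_k)+Bu_k\big).
\]
The number $e^{\lambda T}$ is real and negative for $T=\pi/\omega$, and real and at least one for $T=2\pi/\omega$.
Hence some distribution on these two values satisfies $\mathbb Ee^{\lambda T}=1$.
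For independent intervals with this distribution, $\mathbb E\,\eta^*x(t_k)=\eta^*x_0$ for all $k$, which excludes decay.
Thus $h<2\pi/\omega$.
For $m=1$, the classical pathological period $T=\pi/\omega$ gives $h<\pi/\omega$.
Indeed, $\eta^*$ and its conjugate are then independent left eigenvectors of $e^{AT}$ for one eigenvalue of modulus at least one, and a nonzero combination of them annihilates $\int_0^Te^{As}B\,ds$.

\emph{Step 2: random sampling.}
We may assume $H_m>0$.
From now on we use only that $u_k$ is determined by $x_0$ and $t_1,\dots,t_k$, together with the decay of $x$ and $u$.
We can therefore restrict to the spectral subspace of the eigenvalues with positive real part.
So we assume that $-A$ is Hurwitz, and then $n>m$.

Fix integers $L,J\ge2$ and put $\tau=h/(L+J-1)$.
Draw $x_0$ uniformly from a basis of $\R^n$.
Draw the intervals independently, with length $(L+j)\tau$ having probability $p_j>0$ for $0\le j<J$.
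Define
\[
F(z)=\sum_{k\ge1}(u_k-u_{k-1})z^{t_k/\tau},\qquad \cT g=\sum_{k\ge0}e^{-Ak\tau}Bg_k\quad(g\in\cH^2).
\]
The random series $F$ is uniformly bounded in $\cH^2$, the operator $\cT$ is bounded, and $\cT(zg)=e^{-A\tau}\cT g$.
The signal $\xi=Ax+Bu$ satisfies $\dot\xi=A\xi$ between samples and jumps by $B(u_k-u_{k-1})$ at $t_k$.
Since $e^{-At}\xi(t)\to0$, we obtain
\begin{equation}\label{eq:null}
\cT F=-Ax_0-Bu_0 .
\end{equation}

A \emph{node} $v$ consists of a value of $x_0$ and a finite, possibly empty, list of initial interval lengths.
Let $P_v$ be its probability, $t_v$ its last sampling instant, and $F_v=\mathbb E[F\mid v]$.
Let $(v,j)$ be the extension of $v$ by an interval of length $(L+j)\tau$, and let $d_{v,j}$ be the input jump at the end of that interval.
Martingale differences are orthogonal, so for any inner product on the input space
\begin{equation}\label{eq:bessel}
\sum_vP_v\sum_jp_j\|F_{(v,j)}-F_v\|^2\le\mathbb E\|F\|^2=\sum_vP_v\sum_jp_j|d_{v,j}|^2<\infty.
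\end{equation}
For $0\le j\le J-2$, define
\begin{equation}\label{eq:G}
G_{v,j}(z)=z^{-(t_v/\tau+L+j)}\big(F_{(v,j)}(z)-F_{(v,j+1)}(z)\big)=d_{v,j}-z\,d_{v,j+1}+O(z^L).
\end{equation}
The second equality holds because the jumps up to time $t_v$ cancel and every interval has length at least $L\tau$.
The right-hand side of \eqref{eq:null} depends only on $x_0$, and $e^{-A\tau}$ is invertible.
Hence $\cT G_{v,j}=0$.

\emph{Step 3: factorization.}
Let $\mathcal U$ be the span of all $d_{v,j}$ and let $r=\dim\mathcal U$.
Let $\cR$ be the smallest $A$-invariant subspace containing $B\mathcal U$.
By \eqref{eq:null}, $\R^n=\cR+\im B$, and therefore
\begin{equation}\label{eq:codim}
n-\dim\cR\le m-r .
\end{equation}
As $n>m$, this implies $r\ge1$.
We identify $\mathcal U$ with $\R^r$ in such a way that $\sum_{v,j}P_vd_{v,j}d_{v,j}^\top=I$.

By Step~1, $\omega\tau<\pi$, so $A$ is a polynomial in $e^{-A\tau}$.
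Hence $\cT$ maps $\cH^2(\mathbb C^r)$ onto the complexification of $\cR$.
Let $z_1,z_2,\dots$ be the eigenvalues of $e^{-A\tau}$ on $\cR$.
The kernel of $\cT$ in $\cH^2(\mathbb C^r)$ equals $\Theta\cH^2(\mathbb C^r)$, where $\Theta$ is analytic on the closed disc, is unitary on the circle, and satisfies
\[
\det\Theta(z)=\prod_i\frac{z-z_i}{1-\bar z_iz}.
\]
This is the standard Blaschke--Potapov factorization, and we recall the argument.
A left eigenvector $\eta^*$ for $z_1$ can be scaled so that $\eta^*\cT g=c^*g(z_1)$ with $|c|=1$.
This functional vanishes exactly on $\Theta_1\cH^2$, where $\Theta_1=I-cc^*+\frac{z-z_1}{1-\bar z_1z}cc^*$.
The map $g\mapsto\cT(\Theta_1g)$ is onto the invariant subspace $\ker\eta^*$, and one continues by induction.
Consequently,
\begin{equation}\label{eq:fact}
G_{v,j}=\Theta\tilde G_{v,j}\qquad\text{with}\qquad\|\tilde G_{v,j}\|=\|G_{v,j}\|.
\end{equation}

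\emph{Step 4: one input.}
Let $m=1$ and $L=J=2$, so that $\tau=h/3$ and $\cR=\R^n$.
Write $\Theta(z)=\theta_0+\theta_1z+\dots$.
By \eqref{eq:G} and \eqref{eq:fact},
\[
|d_{v,0}|^2\le|\theta_0|^2\|G_{v,0}\|^2,\qquad|d_{v,1}|^2\le(|\theta_0|^2+|\theta_1|^2)\|G_{v,0}\|^2 .
\]
The left-hand side of \eqref{eq:bessel} equals $p_0p_1\sum_vP_v\|G_{v,0}\|^2$, which is positive since $r=1$.
It follows that $1\le|\theta_0|^2/p_1+(|\theta_0|^2+|\theta_1|^2)/p_0$.
The function $\Theta$ does not depend on the probabilities, so minimizing over $p_0+p_1=1$ gives
\[
1\le|\theta_0|+\sqrt{|\theta_0|^2+|\theta_1|^2}.
\]
Put $\chi=H\tau$, $\vartheta=a/H\in(0,1)$ and $s=\frac2\vartheta\sinh(\vartheta\chi)\ge2\chi$.
We have $|\theta_0|=e^{-\chi}$.
Logarithmic differentiation and convexity of $\sinh$ give $|\theta_1/\theta_0|\le2\sum_i\sinh(a_i\tau)\le s$.
Thus
\begin{equation}\label{eq:key}
e^\chi\le1+\sqrt{1+s^2}.
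\end{equation}
Suppose that $h>\frac92h_H$.
Grouping the terms $k=2j-1$ and $k=2j$, we get
\[
\chi>\frac32\sum_{k\ge0}\frac{\vartheta^k}{k+1}\ge\frac32+\sum_{j\ge1}\frac{\vartheta^{2j}}j=\frac32-\ln(1-\vartheta^2).
\]
Then $s\ge3$, and \eqref{eq:key} yields $e^\chi-s\le7/6$.
On the other hand, the power series of $\sinh$ and the monotonicity of $e^{-\chi}(\sinh\chi-\chi)$ show that
\[
e^\chi-s\ge2\sinh\chi-s\ge2(1-\vartheta^2)(\sinh\chi-\chi)\ge2\big(\sinh\tfrac32-\tfrac32\big)>\tfrac54 .
\]
This contradiction proves $h\le\frac92h_H$.

\emph{Step 5: several inputs.}
Take $L=m+1$, $J=4m$ and $p_j=1/J$, so that $\tau=h/(5m)$.
By \eqref{eq:bessel},
\[
\sum_{v,j}P_v\|G_{v,j}\|^2\le4\sum_{v,j}P_v\|F_{(v,j)}-F_v\|^2\le4r .
\]
Let $\mathbf G(z)$ be the matrix with $r$ rows whose columns are $\sqrt{P_v}\,G_{v,j}(z)$.
Let $f(z)=\sum_kf_kz^k$ be the vector of its $r\times r$ minors.
The Cauchy--Binet formula, \eqref{eq:fact}, and the inequality $\det M\le(\tr M/r)^r$ for $M\succeq0$ give
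\[
|f(z)|^2=\det\mathbf G(z)\mathbf G(z)^*\le|\det\Theta(z)|^2\Big(\frac4{1-|z|^2}\Big)^r,\qquad|z|<1 .
\]
Since $L>r$, \eqref{eq:G} shows that $\sum_{k\le r}f_kz^k$ is the vector of minors of the matrix with columns $\sqrt{P_v}(d_{v,j}-zd_{v,j+1})$.
Lemma~\ref{lem:pencil} and Cauchy's estimate therefore imply, for $0<\rho\le\frac12$,
\[
2^{-13r/2}\le\sum_{k\le r}|f_k|\le2\rho^{-r}(16/3)^{r/2}\max_{|z|=\rho}|\det\Theta(z)| .
\]
With $y_i=|z_i|$ in increasing order, we conclude that
\begin{equation}\label{eq:prod}
\prod_i\frac{\rho+y_i}{1+\rho y_i}\ge(e^{-7}\rho)^r,\qquad0<\rho\le\tfrac12 .
\end{equation}

For $\rho=\frac12$, the $i$th factor is at most $1-(1-y_i)/3$, so $\sum_i(1-y_i)\le24r$.
With $\ell_i=\ln(1/y_i)$, it follows that
\[
\sum_i\min\{\ell_i,\ln2\}\le2\ln2\sum_i(1-y_i)\le34r .
\]
Let $i_0$ be the number of indices with $y_i\le\frac12$.
If $i_0\le r$, then $\sum_{i>r}\ell_i\le34r$.
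Otherwise, take $\rho=y_{r+1}$ in \eqref{eq:prod}.
The factors are at most $2\rho$ for $i\le r$, at most $2y_i$ for $r<i\le i_0$, and at most one for $i>i_0$.
Hence $\sum_{r<i\le i_0}\ell_i\le7r+i_0\ln2$.
In both cases, $\sum_{i>r}\ell_i\le41r$.
By \eqref{eq:codim}, this sum contains all but at most $m$ of the numbers $a_i\tau$.
Thus $H_m\tau\le41m$, which is the claim.
\end{proof}

For one input, the entropy bound uses only the two interval lengths $2h/3$ and $h$.
The obstruction is the uncertainty about how long the current input will be held, and it does not depend on arbitrarily short intervals.

\section{Controller design with matching MSI}\label{sec:design}
We now construct controllers whose MSI is comparable with these upper bounds.
The first step is a choice of coordinates in which the norm of the system matrix is controlled by its spectrum, with no dependence on the dimension.
The estimate is an instance of the classical link between triangular truncation and the Volterra operator \cite{gohberg}.

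\begin{lemma}\label{lem:coord}
Let $(\cA,\cB)$ be a controllable pair of order $\nu$ with all eigenvalues in the closed right half-plane.
Let $H,\omega$ refer to $\cA$, and let $\eps>0$.
In suitable real coordinates,
\begin{equation}\label{eq:coord}
\cA+\cA^\top+2\eps I=\cB\cB^\top,\qquad\|\cA+\eps I\|\le\omega+\tfrac4\pi(H+\nu\eps).
\end{equation}
\end{lemma}
\begin{proof}
The identity holds in coordinates in which the controllability Gramian of $(-\cA-\eps I,\cB)$ equals $I$.
After a unitary transformation to lower triangular form, it gives $\cA+\eps I=\mathrm i\diag(\operatorname{Im}\lambda_i)+\Delta(\cB\cB^*)$.
Here $\Delta$ keeps the strictly lower triangle and half of the diagonal.

Let $b$ be a column of $\cB$.
Up to a diagonal unitary similarity and zero rows and columns, $\Delta(bb^*)$ is the compression of $f\mapsto\int_0^tf$ on $L^2(0,|b|^2)$ to the step functions with consecutive step lengths $|b_i|^2$.
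That operator has norm $2|b|^2/\pi$.
Summing over the columns and using $\tr\cB\cB^*=2(H+\nu\eps)$ proves the bound.
\end{proof}

The next lemma concerns a system that flows according to $\dot\zeta=\cA\zeta$ and is projected at each sampling instant.
For $q=1$, it is a dual form of the Wirtinger-type arguments in \cite{mirkin,liu}.
Put $\gamma_1(h)=\pi/(2h)$ and $\gamma_q(h)=q!/h^q$ for $q\ge2$.

\begin{lemma}\label{lem:proj}
Let $\gamma=\gamma_q(h)$, and suppose that $Q\succ0$ and $W\succeq0$ satisfy
\begin{equation}\label{eq:lmi}
\cA Q+Q\cA^\top+\cA^q\cB W\cB^\top(\cA^q)^\top-\gamma^2\cB W\cB^\top\prec0 .
\end{equation}
Equip the state space with the inner product given by $Q^{-1}$, and let $\Pi$ be the orthogonal projector with kernel $\im[\cB,\dots,\cA^{q-1}\cB]$.
Then there is $\delta>0$ such that $\Pi e^{\cA T}$ has norm at most $e^{-\delta T}$ for all $T\in[0,h]$.
Moreover, \eqref{eq:lmi} is feasible if $\|\cA^q\|<\gamma$ in the coordinates \eqref{eq:coord}.
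\end{lemma}
\begin{proof}
We bound the transpose $e^{\cA^\top T}\Pi^\top$ in the dual norm $|\eta|_Q^2=\eta^\top Q\eta$, in which $\Pi^\top$ is a contraction.
Let $\eta\in\im\Pi^\top$, $\eta(t)=e^{\cA^\top t}\eta$ and $f(t)=W^{1/2}\cB^\top\eta(t)$.
Then $f(0)=\dots=f^{(q-1)}(0)=0$.
Hence $\gamma^2\int_0^T|f|^2\le\int_0^T|f^{(q)}|^2$, by Wirtinger's inequality for $q=1$ and by Young's convolution inequality for $q\ge2$.
By \eqref{eq:lmi}, there is $\delta>0$, independent of $\eta$, with
\[
\tfrac d{dt}|\eta(t)|_Q^2\le\gamma^2|f(t)|^2-|f^{(q)}(t)|^2-2\delta|\eta|_Q^2,\qquad t\in[0,h].
\]
Integration gives $|\eta(T)|_Q^2\le(1-2\delta T)|\eta|_Q^2$, which proves the first claim.
For the second, take $W=I$ and $Q=\gamma^2I-\cA^q(\cA^q)^\top\succ0$.
By \eqref{eq:coord}, the left-hand side of \eqref{eq:lmi} then equals $-2\eps Q$.
\end{proof}

We apply this to the usual impulsive model of \eqref{eq:sys} with state $\zeta=(x,u)$, compare \cite{briat}:
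\begin{equation}\label{eq:aug}
\cA=\begin{bmatrix}A&B\\0&0\end{bmatrix},\qquad\cB=\begin{bmatrix}0\\I\end{bmatrix}.
\end{equation}

\begin{theorem}\label{thm:lin}
If \eqref{eq:lmi} holds for \eqref{eq:aug} with $q=1$, then the gain $K=Q_{21}Q_{11}^{-1}$ achieves $h$, where $Q$ is partitioned like $\cA$.
If $(A,B)$ is stabilizable, such $Q,W$ exist for every $h<\pi^2/(8H+2\pi\omega)$.
In particular,
\[
\hl\ge\frac{\pi^2}{8H+2\pi\omega}.
\]
\end{theorem}
\begin{proof}
The range of $\Pi$ is spanned by the first $n$ columns of $Q$, so $\Pi(x,u)=(x,Kx)$.
Thus $\zeta(t_{k+1})=\Pi e^{\cA(t_{k+1}-t_k)}\zeta(t_k)$, and Lemma~\ref{lem:proj} gives the first claim.

The pair \eqref{eq:aug} is stabilizable by the Hautus test, and it has the same $H$ and $\omega$ as $A$.
Write $\cA=\diag(\cA_u,\cA_s)$ in suitable coordinates, where $\cA_s$ collects the eigenvalues with negative real part.
The condition on $h$ reads $\omega+4H/\pi<\gamma_1(h)$.
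For small $\eps$, Lemmas~\ref{lem:coord} and~\ref{lem:proj} therefore provide a solution $(Q_u,W)$ for the block $\cA_u$.
Let $\cA_sQ_s+Q_s\cA_s^\top=-I$.
By a Schur complement, $Q=\diag(Q_u,\kappa Q_s)$ and $W$ solve \eqref{eq:lmi} for large $\kappa$.
\end{proof}

For $m=1$, this matches Theorem~\ref{thm:upper} unless one real pole carries almost all of the entropy.
In that case $h_H$ is much larger than $1/H$, and we use a controller that switches between two gains.
Together, the two designs give the main result.

\begin{theorem}\label{thm:main}
Let $(A,B)$ be stabilizable with $m=1$, and let $\hat h$ be given by \eqref{eq:hhat}.
Then
\[
c_0\,\hat h\le h^*\le\tfrac92\,\hat h,\qquad c_0=1/20000 .
\]
If $a\le H/2$, then $\frac12\hat h\le\hl\le h^*\le\frac92\hat h$.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}.
If $a\le H/2$, then $H\le2\ln2/\hat h$ and $\omega\le1/\hat h$.
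Theorem~\ref{thm:lin} gives $\hl\ge\pi^2\hat h/(16\ln2+2\pi)\ge\hat h/2$.

Now let $a>H/2$, so that $a$ is a simple real eigenvalue, and fix a finite $h\le c_0\hat h$.
Then $\omega h\le c_0$.
Moreover, $H_1(e^{ah}-1)/a\le c_0$.
This is trivial if $H_1=0$, and otherwise it follows from $e^{ah}\le(1+a/H_1)^{c_0}\le1+c_0a/H_1$.
Stable modes decay under any exponentially decaying input.
We may therefore discard them and assume that $n=\nu$ and that $(A,b)$ is controllable, where $b=B$.

\emph{Step 1: moving the dominant pole into the hold.}
Choose $\eta$ with $\eta^\top A=a\eta^\top$ and $\eta^\top b=1$, and put $w=u+a\eta^\top x$.
Then $\dot w=aw$ between samples, and $w(t_k)$ can be chosen freely.
The matrix $A-ab\eta^\top$ has the spectrum of $A$ with $a$ replaced by $0$.
After multiplying $x$ and $w$ by $e^{\eps t}$, the dynamics between samples are
\[
\dot x=A_\eps x+bw,\qquad\dot w=a_\eps w,\qquad A_\eps=A-ab\eta^\top+\eps I,\quad a_\eps=a+\eps .
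\]
It suffices to keep these rescaled signals bounded by a multiple of $|x_0|$.

By Lemma~\ref{lem:coord}, we may assume $A_\eps+A_\eps^\top=bb^\top$ and $\|A_\eps\|\le\omega+\beta$, where $\beta=|b|^2=2(H_1+\nu\eps)$.
Put $g=(e^{a_\eps h}-1)/a_\eps\ge he^{a_\eps h/2}$ and $\theta=100h$.
For small $\eps>0$ we have $\beta g\le1/8000$, and hence
\begin{equation}\label{eq:small}
\theta\|A_\eps\|\le\tfrac14,\qquad6400\,\theta^2\beta^2e^{a_\eps h}\le1 .
\end{equation}
Define $y=b^\top x$ and the sequence $Y=(\theta^jb^\top A_\eps^jx)_{j\ge0}\in\ell_2$, whose first entry is $y$.
With $S$ the left shift,
\begin{equation}\label{eq:Y}
|Y|\le2|b||x|,\qquad\dot Y=\theta^{-1}SY+cw\quad\text{for a fixed $c\in\ell_2$ with }|c|\le2\beta .
\end{equation}

\emph{Step 2: a Lyapunov function.}
Consider complex $x,w$ with $\mathrm i\phi x=A_\eps x+bw$ for some $\phi\in\R$.
If $|\phi|\theta\ge\frac12$, then $|x|\le4\theta|b||w|$, so $|Y|\le8\theta\beta|w|$.
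If $|\phi|\theta\le\frac12$, then $SY=\mathrm i\phi\theta Y-\theta cw$ gives $|Y|\le|y|+\frac12|Y|+2\theta\beta|w|$.
In both cases, $|Y|^2\le8|y|^2+64\theta^2\beta^2|w|^2$.
Further, $0=2\operatorname{Re}x^*(A_\eps x+bw)=|y|^2+2\operatorname{Re}\bar yw$.
Hence the Hermitian extension of the quadratic form
\[
\sigma(x,w)=9y^2+2yw+64\theta^2\beta^2w^2-|Y|^2
\]
is nonnegative on all such pairs.
The pair $(A_\eps,b)$ is controllable, and $A_\eps$ has no imaginary eigenvalue.
Under these conditions, the Kalman--Yakubovich--Popov lemma \cite[Theorem~1]{rantzer} yields a real symmetric $P$ with
\[
2x^\top P(A_\eps x+bw)\le\sigma(x,w)\qquad\text{for all real }x,w .
\]
To see that $P\succ0$, consider the continuous feedback $w=-10y$.
It gives $\frac d{dt}|x|^2=-19y^2$.
The pair $(b^\top,A_\eps)$ is observable because $A_\eps^\top=bb^\top-A_\eps$, so $x(t)\to0$.
Along these solutions $\sigma\le-|Y|^2$ by \eqref{eq:small}.
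Therefore $x(0)^\top Px(0)\ge\int_0^\infty|Y|^2dt>0$ for $x(0)\ne0$.

\emph{Step 3: the sampled controller.}
At a sampling instant, which we shift to time $0$, set
\[
w(0)=\begin{cases}0&\text{if }|Y(0)|\ge4|y(0)|,\\-10\,y(0)&\text{otherwise.}\end{cases}
\]
For $t\in[0,h]$, as long as the input is held, \eqref{eq:Y} implies
\[
|Y(t)-Y(0)|\le(e^{0.01}-1)|Y(0)|+2e^{0.01}\beta g|w(0)|\le|Y(0)|/40 .
\]
In the first case, $w(t)=0$ and $3|y(t)|\le\frac{33}{40}|Y(0)|\le|Y(t)|$, so $\sigma\le0$.
In the second case, $|y(t)-y(0)|\le|y(0)|/10$ and $w(t)=-10e^{a_\eps t}y(0)$.
With \eqref{eq:small}, this gives $\sigma\le(10.89-18+1)e^{a_\eps t}y(0)^2\le0$.
Thus $x^\top Px$ is nonincreasing for every $h$-admissible sequence.
The rescaled $x$ and $w$ are then bounded by a multiple of $|x_0|$, so the original state and input decay at rate $\eps$.
\end{proof}

Theorem~\ref{thm:main} covers every stabilizable single-input plant, including repeated poles and poles on the imaginary axis.
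In particular, $h^*=\infty$ if and only if $A$ has, apart from eigenvalues at the origin, at most one eigenvalue in the closed right half-plane.
We have not tried to optimize $c_0$, and we do not determine the exact value of $h^*$.
For real poles with $a/H\to0$, Theorems~\ref{thm:upper} and~\ref{thm:lin} give
\[
\pi^2/8\le H\hl\le Hh^*\le9/2+o(1),
\]
so the remaining gap in this regime is a factor of less than four.

\section{Systems with several inputs}\label{sec:multi}
For fixed $m$, Theorems~\ref{thm:upper} and~\ref{thm:lin} show that $h^*$ is of order $1/(H+\omega)$ whenever $H_m\ge H/2$.
If a plant consists of $m$ identical decoupled single-input loops, each input handles the entropy $H/m$.
One might therefore expect that $m^2$ can be replaced by $m$ in Theorem~\ref{thm:upper}.
This is false, because inputs that share a clock can cooperate to act as a hold of higher order.
Consider the chain
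\begin{equation}\label{eq:chain}
A=I+S_n,\qquad B=\begin{bmatrix}e_1&\dots&e_m\end{bmatrix},
\end{equation}
where $S_ne_i=e_{i+1}$ for $i<n$ and $S_ne_n=0$.
Here $H=n$, $H_m=n-m$ and $\omega=0$.

\begin{theorem}\label{thm:chain}
For $m\ge2$ and $n\ge m^3$, the plant \eqref{eq:chain} satisfies
\[
\frac{m^2}{450\,n}\le h^*\le\frac{274\,m^2}{n}.
\]
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}, since $H_m\ge3n/4$.
For the lower bound, let $q=\lfloor m/2\rfloor\ge m/3$ and $h=q^2/(50n)$.
We update the input at time $0$, and afterwards only at the first sample that is at least $h$ later than the previous update.
The update intervals then lie in $[h,2h]$.

\emph{Step 1: controlling $\xi=Ax+Bu$ and one input direction.}
Fix a unit vector $\eta\in\R^m$.
Consider $\zeta=(\xi,\mu)\in\R^{n+1}$, which flows by $\dot\xi=A\xi$, $\dot\mu=0$ and jumps by $(Bd,\eta^\top d)$ when the input jumps by $d$.
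This system is controllable, since its two parts are controllable and have disjoint spectra.
We claim that some linear law $d=K_\eta\zeta$ makes $\zeta$ decay geometrically, uniformly over the update intervals.

Identify $d$ with the polynomial $p_d$ of degree less than $m$ for which $Bd=p_d(A)e_1$.
By counting dimensions, there is a polynomial $p\ne0$ of degree at most $q$ such that $\eta$ annihilates the $q$ inputs $p(s)s^j$, $0\le j<q$.
These inputs act within the invariant subspace $\cR=\im p(A)\times\{0\}$.

The quotient system modulo $\cR$ is controllable, has real eigenvalues, and has entropy at most $q$.
Since $hq\le1/50$, we have $4q/\pi<\gamma_1(2h)$.
Lemmas~\ref{lem:coord} and~\ref{lem:proj}, with order one, thus provide a linear jump law under which the quotient contracts from update to update.

On $\cR$, consider the controllable single-input pair formed by $A$ and $p(A)e_1$.
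Its Gramian exists also for $\eps=0$.
In triangular form, the identity in \eqref{eq:coord} then forces all entries of the input vector to be $\pm\sqrt2$.
After sign changes, the system matrix is $\cA=(I+S_{n'})(I-S_{n'})^{-1}$ with $n'=\dim\cR\le n$.
The Taylor coefficients of $((1+z)/(1-z))^q$ are nonnegative.
With $\rho=e^{-q/n}$, we obtain
\[
\|\cA^q\|\le\rho^{-n}\Big(\frac{1+\rho}{1-\rho}\Big)^q=\Big(e\coth\frac q{2n}\Big)^q\le\Big(\frac{3en}q\Big)^q<\Big(\frac{25n}{eq}\Big)^q\le\gamma_q(2h),
\]
where the last step uses $q!\ge(q/e)^q$.
The Gramian depends continuously on $\eps$, so the strict inequality persists for small $\eps>0$.
Lemma~\ref{lem:proj} now gives a contracting jump law on $\cR$ that uses only the inputs $p(s)s^j$.

Extend the latter law by zero on a complement of $\cR$, and add the two laws.
The resulting transition matrices are block triangular, with uniformly contracting diagonal blocks and a bounded off-diagonal block.
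This proves the claim.
In particular, there is $C_\eta\ge1$ such that the sum of the norms of all input jumps is at most $C_\eta$ times the initial value of $|\xi|+|\mu|$.

\emph{Step 2: driving the whole input to zero.}
We use small steps in adaptively chosen directions, as in Blackwell's approachability argument \cite{blackwell}.
Cover the unit sphere by finitely many balls with centers $\eta$ and radii $1/(4C_\eta)$.
Let $C$ be the largest of the corresponding $C_\eta$, and put $\delta=1/(2C^2)$.
Divide time into epochs of $M$ updates, starting from $u=0$.
At the start of an epoch, with current values $(\xi,u)$, select a ball containing $u/|u|$, or any ball if $u=0$.
Initialize the internal variable as $\mu=\delta|u|$ and apply $K_\eta$.

By linearity, the total change of the input during the epoch is $\delta|u|D+D'$, where $|D|\le C_\eta$ and $|D'|\le C|\xi|$.
Here $D$ is the total change resulting from the initial value $(\xi,\mu)=(0,1)$.
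Since $\mu$ decays, $\eta^\top D\le-\frac34$ for large $M$, and hence $u^\top D\le-|u|/2$.
Consequently,
\[
\big|u+\delta|u|D\big|^2\le(1-\delta+\delta^2C^2)|u|^2=(1-\delta/2)|u|^2 .
\]
The values at the start of the next epoch therefore satisfy
\[
|u^+|\le\sqrt{1-\delta/2}\,|u|+C|\xi|,\qquad|\xi^+|\le\eps_M(|u|+|\xi|),
\]
where $\eps_M\to0$ as $M\to\infty$.
For large $M$, the matrix of this recursion has spectral radius less than one.
The epochs have bounded length and bounded overshoot, and $x=A^{-1}(\xi-Bu)$.
So the controller achieves $h\ge m^2/(450n)$.
\end{proof}

The time-delay conditions on which the designs in \cite{berberich} are based cannot detect this effect.
With $A_K=A+BK$, these conditions \cite[Proposition~1]{fridman} ask for $P_1\succ0$, $R\succ0$, $P_2$, $P_3$ such that the quadratic forms
\begin{align}
&2x^\top P_1y+h\,y^\top Ry+2(P_2x+P_3y)^\top(A_Kx-y),\label{eq:f1}\\
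&2x^\top P_1y-h\,v^\top Rv+2(P_2x+P_3y)^\top(A_Kx-hBKv-y)\label{eq:f2}
\end{align}
are negative definite in $(x,y)$ and in $(x,y,v)$, respectively.

\begin{proposition}\label{prop:lkf}
If $\tr A>0$ and these conditions hold for some gain $K$, then $h<2m/\tr A$.
\end{proposition}
\begin{proof}
Choose coordinates with $P_1=I$, and put $\Lambda=-A_K-A_K^\top$.
Set $y=A_Kx$ in \eqref{eq:f1}.
Set $y=A_Kx-hBKv$ in \eqref{eq:f2} and maximize over $v$.
This gives $hA_K^\top RA_K\prec\Lambda$ and $hBKR^{-1}(BK)^\top\prec\Lambda$.
Hence $\Lambda\succ0$ and $\|\Lambda^{-1/2}BKA_K\Lambda^{-1/2}\|<1/h$.
The matrix $\Lambda^{-1/2}A_K\Lambda^{-1/2}$ has symmetric part $-I/2$, so its inverse has norm at most two.
Multiplying, we find $\|\Lambda^{-1/2}BK\Lambda^{1/2}\|<2/h$.
Since $BK$ has rank at most $m$ and $\tr A_K<0$, it follows that $\tr A<-\tr BK<2m/h$.
\end{proof}

For the plants of Theorem~\ref{thm:chain}, these conditions therefore miss $h^*$ by a factor of at least $m/900$, even with an exact model and a globally optimal gain.
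The controller in Theorem~\ref{thm:chain} is nonlinear and has memory.
We do not know whether static gains can reach the order $m^2/H$.

\section{The MSI achievable from noisy data}\label{sec:data}
We return to the setting of \cite{berberich}, in which the true matrices $A_{\mathrm{tr}},B_{\mathrm{tr}}$ are unknown.
An experiment provides $N$ samples, arranged as the columns of matrices that satisfy $\dot X=A_{\mathrm{tr}}X+B_{\mathrm{tr}}U+\hat D$.
The unknown noise obeys $\hat D\hat D^\top\preceq\bar d^2NI$.
We assume that $Z=[X^\top\ U^\top]^\top$ has full row rank.
Then the set of consistent systems
\[
\Sigma_c=\big\{(A,B)\ \big|\ (\dot X-AX-BU)(\dot X-AX-BU)^\top\preceq\bar d^2NI\big\}
\]
is compact.
As in \cite{berberich}, the noise affects the experiment, while the closed loop \eqref{eq:sys} is noise-free.
Let $h^*(\Sigma_c)$ be the supremum of all $h$ that a single causal controller achieves for every system in $\Sigma_c$, with common constants $C,\alpha$.

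\begin{theorem}\label{thm:data}
We have $h^*(\Sigma_c)=\inf_{(A,B)\in\Sigma_c}h^*(A,B)$.
In particular, if $m=1$ and every system in $\Sigma_c$ is stabilizable, then
\[
c_0\inf_{(A,B)\in\Sigma_c}\hat h(A)\le h^*(\Sigma_c)\le\frac92\inf_{(A,B)\in\Sigma_c}\hat h(A).
\]
\end{theorem}
\begin{proof}
Clearly $h^*(\Sigma_c)$ is at most the infimum.
For the converse, we use switching among finitely many controllers in the manner of \cite{fu}.
Let $h>0$ be smaller than the infimum.
For each model in $\Sigma_c$, choose a controller that achieves $h$ with constants $C,\alpha$, and a time $T>0$ with $Ce^{-\alpha T}\le\frac14$.

A \emph{trial} of this model starts at a sampling instant with measured state $x$.
It simulates the model and its controller from $x$ along the actual sampling instants, and applies the simulated input to the plant.
It ends at the first sample at which time $T$ has elapsed.
The input is bounded by $C|x|$ and the duration by $T+h$.
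Hence, for all plants in a neighborhood of the model and all admissible sequences, the trial ends with a state of norm at most $|x|/2$.

Finitely many such neighborhoods cover $\Sigma_c$, and we list their models in any order.
The controller repeats the trial of the current model as long as the norm of the state is at least halved, and otherwise moves to the next model.
A model whose neighborhood contains the plant is never abandoned, so the number of failed trials is bounded.
By compactness, the state and input during any trial are bounded by a fixed multiple of its initial state norm.
This gives uniform exponential decay.
The second statement follows from Theorem~\ref{thm:main}.
\end{proof}

Every consistent system thus yields, through Theorem~\ref{thm:upper}, an upper bound on the MSI that any method can guarantee from the given data.
The switching controller may have a large overshoot.
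For accurate data, the lower bound of Theorem~\ref{thm:lin} is also reached by a static gain from one linear matrix inequality.
It results from combining \eqref{eq:lmi} with the S-procedure, as in \cite{waarde,berberich}.
Let $E=[I\ \ 0]^\top\in\R^{(n+m)\times n}$, let $\cB$ be as in \eqref{eq:aug}, and let $\gamma=\pi/(2h)$.

\begin{proposition}\label{prop:data}
If $Q\succ0$ and $W\succeq0$ satisfy
\begin{equation}\label{eq:datalmi}
\begin{bmatrix}\cB W\cB^\top&Q\\Q&\bar d^2NEE^\top-\gamma^2\cB W\cB^\top\end{bmatrix}
-\begin{bmatrix}-Z\\E\dot X\end{bmatrix}\begin{bmatrix}-Z\\E\dot X\end{bmatrix}^\top\prec0,
\end{equation}
then $K=Q_{21}Q_{11}^{-1}$ achieves $h$ for every system in $\Sigma_c$.
Suppose that the true plant is stabilizable and that $h<\pi^2/(8H+2\pi\omega)$ for its values of $H,\omega$.
Then \eqref{eq:datalmi} is feasible whenever $\bar d^2N/\lambda_{\min}(ZZ^\top)$ is below a positive threshold that depends only on this plant and on $h$.
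\end{proposition}
\begin{proof}
The quadratic form of \eqref{eq:datalmi} at $(\zeta,\eta)$ equals $\Phi+\Psi$, where
\[
\Phi=2\zeta^\top Q\eta+\zeta^\top\cB W\cB^\top\zeta-\gamma^2\eta^\top\cB W\cB^\top\eta,\qquad
\Psi=\bar d^2N|E^\top\eta|^2-|\dot X^\top E^\top\eta-Z^\top\zeta|^2 .
\]
For a consistent system and $\zeta=\cA^\top\eta$, we have $\Psi\ge0$, and $\Phi$ is the form of \eqref{eq:lmi} with $q=1$.
The first claim thus follows from Theorem~\ref{thm:lin}.

For the second, let $\cA$ belong to the true plant and take $Q,W$ from Theorem~\ref{thm:lin}.
By Finsler's lemma, $\Phi-\kappa|\zeta-\cA^\top\eta|^2\le-\delta(|\zeta|^2+|\eta|^2)$ for some $\kappa,\delta>0$.
With $s=\lambda_{\min}(ZZ^\top)$, the data equation gives $\Psi\le2\bar d^2N|\eta|^2-\frac s2|\zeta-\cA^\top\eta|^2$.
After multiplying $Q$ and $W$ by $s/(2\kappa)$, inequality \eqref{eq:datalmi} therefore holds if $\bar d^2N/s<\delta/(4\kappa)$.
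\end{proof}

\section{Example}
First, consider the chain \eqref{eq:chain} with one input and $n\ge2$ poles at $1$.
For every $n$ and every known sampling period, it admits a deadbeat controller.
Under aperiodic sampling, Theorems~\ref{thm:upper} and~\ref{thm:lin} give
\[
\frac{\pi^2}{8n}\le\hl\le h^*\le\frac92\ln\frac n{n-1}.
\]
Table~\ref{tab:ex} evaluates these bounds.
The required sampling rate grows linearly with $n$, although the poles do not move.

\begin{table}[h]
\centering
\begin{tabular}{l|ccc}
order $n$&$2$&$10$&$100$\\\hline
achieved by a static gain&$0.616$&$0.123$&$0.0123$\\
not achieved by any causal controller&$3.12$&$0.475$&$0.0453$
\end{tabular}
\caption{Values of $h$ for the chain \eqref{eq:chain} with $m=1$.}\label{tab:ex}
\end{table}

Second, consider the plant studied in \cite{berberich},
\[
A_{\mathrm{tr}}=\begin{bmatrix}0&1\\0&-0.1\end{bmatrix},\qquad B_{\mathrm{tr}}=\begin{bmatrix}0\\0.1\end{bmatrix},
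\]
for which static gains with MSI bounds between $2.2$ and $142.6$ are reported there, depending on the noise level.
Once $\bar d^2N/\lambda_{\min}(ZZ^\top)$ is small enough, every consistent system is controllable and has $\tr A<0$.
Each then has at most one eigenvalue in the closed right half-plane, so $\hat h=\infty$ on $\Sigma_c$.
By Theorem~\ref{thm:data}, such a data set suffices to guarantee any prescribed MSI with a switching controller.

\section*{Appendix A: Proof of Lemma~\ref{lem:pencil}}
For $|z|=1$, define the isometry $V_z:\mathbb C^r\to\ell_2$ by $(V_zy)_{v,j}=\bar z^jc_{v,j}^\top y$.
Let $J\times J$ matrices $M$ act on the index $j$, and write $M[z]=V_z^*MV_z$.
The matrix in the lemma is $\mathcal L[z_0]$, where $\mathcal L$ is the Laplacian of the path with $J$ vertices.
Averaging over the unit circle removes the off-diagonal entries of $M$.
Hence the mean of $\tr M[z]$ is at most $r\max_jM_{jj}$ for $M\succeq0$.

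Let $M_0$ be the orthogonal projector onto the constant vectors, and put $\tilde{\mathcal L}=\mathcal L+J^{-2}M_0$.
The nonzero eigenvalues of $\mathcal L$ are $4\sin^2(\pi i/(2J))\ge(2i/J)^2$ for $1\le i<J$.
The entries of the corresponding unit eigenvectors have modulus at most $\sqrt{2/J}$.
Therefore $\tilde{\mathcal L}\succeq J^{-2}I$ and
\[
(M_0)_{jj}=\frac1J\le\frac1{4r},\qquad
(\tilde{\mathcal L}^{-1/4})_{jj}\le J^{-1/2}+\frac2J\sum_{i=1}^{J-1}\Big(\frac J{2i}\Big)^{1/2}\le\frac12+2\sqrt2<4 .
\]
So the mean of $2\tr M_0[z]+\frac1{8r}\tr\big((\tilde{\mathcal L}^{-1/4})[z]\big)$ is at most one.
Consequently, there is $z_0$ on the unit circle with
\[
M_0[z_0]\preceq\tfrac12I,\qquad\tr\big((\tilde{\mathcal L}^{-1/4})[z_0]\big)\le8r .
\]
The first inequality and $\tilde{\mathcal L}[z_0]\succeq J^{-2}I$ give $\mathcal L[z_0]\succeq\frac12\tilde{\mathcal L}[z_0]$.
Let $\kappa_1,\dots,\kappa_r$ be the eigenvalues of $\tilde{\mathcal L}[z_0]$.
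Jensen's inequality for the convex function $t^{-1/4}$, applied to each vector of an orthonormal eigenbasis, turns the second inequality into $\sum_i\kappa_i^{-1/4}\le8r$.
By the inequality of arithmetic and geometric means, $\prod_i\kappa_i\ge8^{-4r}$.
Thus $\det\mathcal L[z_0]\ge2^{-r}8^{-4r}=2^{-13r}$.\hfill$\square$

\end{document}
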